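# A Short Proof of the Null Distribution of a Score Test for Functional Linear Concurrent Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosal and Maity introduced a one-sided score test for the effect of a covariate in functional linear concurrent regression. Their main theorem states that consistent estimates of the error covariance and the nuisance variance component can replace the true values without changing the asymptotic null distribution. We give a short, self-contained proof. The estimated covariance of the response has small relative error, and the score depends on the response through a fixed subspace of bounded dimension. These two facts control the denominator and the numerator of the statistic. The proof needs no expansion of an inverse matrix, no law of large numbers, and no moment or full-rank condition on the design.

## 1. Introduction

In functional linear concurrent regression, a response curve at time $t$ is regressed on a covariate curve at the same time, with coefficients that vary in $t$. A basic question is whether the slope function vanishes identically. Ghosal and Maity (2018) reduce this question to a test for a zero variance component and apply a one-sided score test, building on Lin (1997) and Molenberghs and Verbeke (2007). Their Theorem 2.1 gives the null law of the statistic when the nuisance parameters are known. Their main result, Theorem 2.2, allows these parameters to be estimated.

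The only earlier proof we know of is in Appendix S1 of their paper. It expands the inverse covariance by the Woodbury identity and shows that each factor is bounded and convergent, using the strong law and a rank condition. This is done for the trace term of the score and then repeated, in outline, for the quadratic term and the information. In the arXiv version, two steps also need further argument. First, convergence of a quadratic form is inferred from spectral norm convergence of its matrix, although the matrix depends on the data and the data vector has norm of order $\sqrt n$. Second, the limit of the normalized information is taken through a quotient whose denominator tends to zero.

Similar plug-in questions arise elsewhere. Staicu et al. (2014) study likelihood ratio tests with an estimated error covariance. In generalized least squares, consistency is classically enough for a covariance block of fixed size (Zellner 1962), but not in growing dimension (Bai, Choi and Liao 2019). Shedden and Ekvall (2026) treat general score statistics through the stability of the efficient information and the efficient score. Their limit theorems assume an asymptotically normal score, which is not the case here.

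Our proof compares the true and estimated covariance matrices before inverting them. The comparison passes directly to the denominator of the statistic, once the denominator is written as a minimum of sums of squares. It passes to the numerator because both matrices preserve one subspace whose dimension is bounded in $n$.

The ingredients are classical. The efficient information as a residual variance goes back to Neyman (1959), and the whitened trace form of the information is standard (see Ekvall and Bottai 2025, Section 3). Shedden and Ekvall (2026, Theorem 3) also use a relative error bound to control the efficient information. The subspace argument is a geometric form of the fixed-block principle in generalized least squares. Our contribution is to combine these into a short and complete proof.

Section 2 sets up the model and states the results, and Section 3 discusses their scope. Proofs are in the appendices; Appendix B proves the main theorem.

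## 2. Methodology

### 2.1. Modeling framework

We work in the setting of Sections 2.1–2.4 of Ghosal and Maity (2018). Subjects $i=1,\dots,n$ follow the model
$$Y_i(t)=\beta_0(t)+X_i(t)\beta_1(t)+\epsilon_i(t)$$
and are observed on a common grid $t_1,\dots,t_m$. Write $Y_i,X_i,\epsilon_i\in\mathbb R^m$ for the vectors of values on the grid. The errors are independent $\mathcal N(0,\Sigma_m)$ vectors, where $\Sigma_m$ is positive definite. The test is conditional on the covariates, so we treat them as fixed.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $s_+=\max(s,0)$, and $M\preceq M'$ means that $M'-M$ is positive semidefinite.

### 2.2. Equivalent random effects model

Expanding $\beta_0$ and $\beta_1$ in bases of sizes $k_0$ and $k_1$, with ridge penalties, leads to
$$Y_i=C_0\gamma_0+\operatorname{diag}(X_i)C_1\gamma_1+\epsilon_i .$$
Here $C_j$ is a known $m\times k_j$ matrix, and the vectors $\gamma_j\sim\mathcal N(0,\tau_jI_{k_j})$ are independent of each other and of the errors. Stacking the subjects gives
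$$Y=B\gamma_0+Z\gamma_1+\mathcal E,\qquad \mathcal E\sim\mathcal N(0,\Sigma),\qquad \Sigma=I_n\otimes\Sigma_m .$$

The null hypothesis is $H_0:\tau_1=0$. We write $\tau$ for the true value of $\tau_0$. It is positive, being an error variance divided by a penalty parameter. Under $H_0$,
$$Y\sim\mathcal N(0,V),\qquad V=\Sigma+\tau BB^T .$$
The quantities $m,k_0,k_1,\Sigma_m,\tau$ stay fixed as $n\to\infty$.

The test uses an estimate $\tilde\tau\ge0$ of $\tau$ and a positive definite estimate $\hat\Sigma_m$ of $\Sigma_m$. These give
$$\hat\Sigma=I_n\otimes\hat\Sigma_m,\qquad \tilde V=\hat\Sigma+\tilde\tau BB^T .$$
Both estimates may depend on $Y$ in any way.

The positivity of $\tau$ and the block form of $\hat\Sigma$ belong to the original setting, and the original proof uses both. Appendix D shows that the main theorem is false if either is dropped.

### 2.3. Testing method

Put
$$u=Z^TV^{-1}Y,\qquad H=Z^TV^{-1}Z .$$
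The entries of the information matrix for $(\tau_0,\tau_1)$ under $H_0$ are
$$I_{11}=\tfrac12\operatorname{tr}\{(V^{-1}BB^T)^2\},\quad I_{12}=\tfrac12\operatorname{tr}(V^{-1}BB^TV^{-1}ZZ^T),\quad I_{22}=\tfrac12\operatorname{tr}\{(V^{-1}ZZ^T)^2\}.$$
The score for $\tau_1$, the efficient information and the one-sided statistic are
$$S=\tfrac12(\|u\|^2-\operatorname{tr}H),\qquad \Lambda=I_{22}-I_{12}^2/I_{11},\qquad T=S_+^2/\Lambda. \tag{1}$$
We require of the design only that $T$ be defined, that is, $I_{11}>0$ and $\Lambda>0$. No bound uniform in $n$ is needed.

A tilde marks the same quantity computed with $\tilde V$ in place of $V$. In the notation of Ghosal and Maity, $T=T_S(\theta_0,\Sigma)$ and $\tilde T=T_S(\tilde\theta,\hat\Sigma)$, where $\theta_0=(\tau,0)$ and $\tilde\theta=(\tilde\tau,0)$.

**Theorem 2.1.** *Let $\lambda_1\ge\dots\ge\lambda_{k_1}$ be the eigenvalues of $H$, and let $x_1,\dots,x_{k_1}$ be independent standard normal variables. Under $H_0$,*
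$$S\overset d=\frac12\sum_{\ell=1}^{k_1}\lambda_\ell(x_\ell^2-1),\qquad T\overset d=\frac1{4\Lambda}\Big\{\sum_{\ell=1}^{k_1}\lambda_\ell(x_\ell^2-1)\Big\}_+^2. \tag{2}$$

The original statement divides each $\lambda_\ell$ by $n$ and $\Lambda$ by $n^2$, and these factors cancel. The standard argument is recalled in Appendix A.

**Theorem 2.2.** *Assume that*

*a) $H_0$ holds;*

*b) $\tilde\tau-\tau=o_p(1)$ and $\|\hat\Sigma^{-1}-\Sigma^{-1}\|=o_p(1)$.*

*Then*
$$\tilde T=\{1+o_p(1)\}\,T\qquad\text{and}\qquad \sup_{t\in\mathbb R}\big|P(\tilde T\le t)-P(T\le t)\big|\to0. \tag{3}$$

The original theorem assumes $\sqrt n$-consistency of $\tilde\tau$ and writes its conclusion as $\tilde T\overset d\to T$. Since the law of $T$ depends on $n$, that conclusion compares two sequences, and (3) makes the comparison without requiring either to converge. In particular, any limit law of $T$ is the limit law of $\tilde T$, and $\tilde T-T=o_p(1)$ whenever $T$ is tight.

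The constants in the proof do not depend on the covariates. For random covariates independent of $(\gamma_0,\mathcal E)$, the theorem therefore also holds with b) and (3) read unconditionally.

In practice, the p-value $\tilde p$ is the probability of a value at least $\tilde T$ under the second law in (2), with $\tilde\lambda_\ell$ and $\tilde\Lambda$ substituted. Appendix C justifies this calibration.

**Corollary 2.3.** *Under the conditions of Theorem 2.2, for each $\alpha\in(0,1)$,*
$$P(\tilde p\le\alpha)=\min\{\alpha,P(S>0)\}+o(1).$$

### 2.4. Extension to multiple covariates

Suppose there are $p$ covariates and we test $\tau_p=0$, with $\tau_0,\dots,\tau_{p-1}$ positive and consistently estimated. Appendix B needs three changes. Step 1 adds one inequality for each nuisance component. Step 2 minimizes over one coefficient for each nuisance component, which gives the Schur complement defining $\Lambda$. In Step 3, $X_i\in\mathbb R^{pm}$ stacks all covariates of subject $i$, so the subspace has dimension at most $m(pm+1)$.

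## 3. Discussion and Future Work

The proof works with relative errors throughout, so it never has to identify a limit for $H/n$ or $\Lambda/n^2$. This is why the conditions on the design disappear.

Like Ghosal and Maity, we take consistency of the estimates as a hypothesis. For $\tilde\tau$ it is a demanding one, because all subjects share a single draw of $\gamma_0$. Indeed, $\tau BB^T\preceq V$ gives $I_{11}\le k_0/(2\tau^2)$ for every $n$, so consistency should not be presumed of the null maximum likelihood estimator. It would be useful to weaken this hypothesis. Irregular observation times and noisy covariates lie outside the original theorem and are not treated here.

## Appendix A. Proof of Theorem 2.1

Under $H_0$ we have $u\sim\mathcal N(0,H)$. Writing $u$ in an orthonormal eigenbasis of $H$ gives $\|u\|^2\overset d=\sum_\ell\lambda_\ell x_\ell^2$. Substitute this in (1). ∎

## Appendix B. Proof of Theorem 2.2

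Let
$$W=V^{-1/2}Y\sim\mathcal N(0,I),\qquad A=V^{-1/2}Z,\qquad K=V^{1/2}\tilde V^{-1}V^{1/2},\qquad \delta=\|K-I\|.$$
Multiplying $Z$ by a positive constant in (1) changes neither $T$ nor $\tilde T$. We may therefore assume that $\lambda_1=\|A\|^2=1$.

**Step 1: the covariance.** By b), $\hat\Sigma_m\to\Sigma_m$ in probability, so
$$\rho=\max\big\{\|\Sigma_m^{-1/2}\hat\Sigma_m\Sigma_m^{-1/2}-I\|,\ |\tilde\tau/\tau-1|\big\}=o_p(1).$$
Each summand of $\tilde V=\hat\Sigma+\tilde\tau BB^T$ lies between $1-\rho$ and $1+\rho$ times the corresponding summand of $V$. Adding gives
$$(1-\rho)V\preceq\tilde V\preceq(1+\rho)V .$$
This says that $\|K^{-1}-I\|\le\rho$, and hence $\delta=o_p(1)$.

**Step 2: the denominator.** For real $c$, let $M_c=V^{-1/2}(ZZ^T-cBB^T)V^{-1/2}$. Then $\frac12\operatorname{tr}(M_c^2)=I_{22}-2cI_{12}+c^2I_{11}$. Minimizing this quadratic, and its counterpart for $\tilde V$, gives
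$$\Lambda=\tfrac12\min_c\operatorname{tr}(M_c^2),\qquad \tilde\Lambda=\tfrac12\min_c\operatorname{tr}\{(KM_c)^2\}.$$
In an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_i\in[1-\delta,1+\delta]$, the two traces are $\sum_{i,j}(M_c)_{ij}^2$ and $\sum_{i,j}\kappa_i\kappa_j(M_c)_{ij}^2$. Thus, when $\delta<1$,
$$(1-\delta)^2\le\tilde\Lambda/\Lambda\le(1+\delta)^2 .$$

**Step 3: the numerator.** Consider the stacked vectors whose $i$th block is an affine function of $X_i$:
$$\mathcal U=\big\{(a+GX_i)_{i=1}^n:\ a\in\mathbb R^m,\ G\in\mathbb R^{m\times m}\big\}\subseteq\mathbb R^{nm}.$$
This subspace does not depend on $Y$, and its dimension is at most $m(m+1)$. It contains the columns of $B$. It also contains those of $Z$, since $\operatorname{diag}(X_i)v=\operatorname{diag}(v)X_i$ for $v\in\mathbb R^m$.

The matrix $BB^T$ and every matrix of the form $I_n\otimes D$ map $\mathcal U$ into itself. Hence so do $V$ and $\tilde V$, and so do their real powers, each of which is a polynomial in the matrix. The columns of $(K-I)A$ therefore lie in $\mathcal U$. If $\Pi$ is the orthogonal projection onto $\mathcal U$, it follows that
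$$\|\tilde u-u\|=\|A^T(K-I)W\|=\|A^T(K-I)\Pi W\|\le\delta\,\|\Pi W\|.$$
Also $\|\tilde H-H\|=\|A^T(K-I)A\|\le\delta$. Since $E\|\Pi W\|^2\le m(m+1)$ and $E\|u\|^2=\operatorname{tr}H\le k_1$, formula (1) gives
$$S=O_p(1),\qquad \tilde S=S+o_p(1).$$

**Step 4: conclusion.** Put $R=\tilde S\,(\Lambda/\tilde\Lambda)^{1/2}$. Then $T=S_+^2/\Lambda$ and $\tilde T=R_+^2/\Lambda$, and Steps 1–3 give $R=S+o_p(1)$.

By (2) with $\lambda_1=1$, the variable $2S$ is distributed as $x_1^2$ plus an independent term. The density of $x_1^2$ is decreasing on $(0,\infty)$, so for every $\eta>0$,
$$\sup_sP(|S-s|\le\eta)\le P(x_1^2\le4\eta)\le2\sqrt\eta. \tag{4}$$
Taking $s=0$ shows that $1/S=O_p(1)$. Hence $R/S=1+o_p(1)$, which proves the first claim in (3).

For $t\ge0$, the events $\{T\le t\}$ and $\{\tilde T\le t\}$ are $\{S\le\sqrt{t\Lambda}\}$ and $\{R\le\sqrt{t\Lambda}\}$. For $t<0$ both are empty. By (4),
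$$\sup_t\big|P(\tilde T\le t)-P(T\le t)\big|\le P(|R-S|>\eta)+2\sqrt\eta .$$
Letting $n\to\infty$ and then $\eta\to0$ proves the second claim. ∎

## Appendix C. Proof of Corollary 2.3

Keep the normalization $\lambda_1=1$. Let $F$ be the distribution function of $\frac12\sum_\ell\lambda_\ell(x_\ell^2-1)$, and define $\tilde F$ likewise with the $\tilde\lambda_\ell$ held fixed. Then $\tilde p=1-\tilde F(\tilde S)$ if $\tilde S>0$, and $\tilde p=1$ otherwise. Define $p_0$ in the same way from $F$ and $S$.

Since $H-\delta I\preceq\tilde H\preceq H+\delta I$, the ordered eigenvalues satisfy $|\tilde\lambda_\ell-\lambda_\ell|\le\delta$. Using the same $x_\ell$ in both sums, Markov's inequality and (4) give
$$\sup_s|\tilde F(s)-F(s)|\le k_1\delta/\eta+2\sqrt\eta\qquad\text{for every }\eta>0 .$$
So this supremum is $o_p(1)$. By Step 3 and (4), $F(\tilde S)-F(S)=o_p(1)$, and $\tilde S$ has the sign of $S$ with probability tending to one. Thus $\tilde p-p_0=o_p(1)$.

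Finally, $F(S)$ is uniform on $(0,1)$, so $P(p_0\le\alpha)=\min\{\alpha,P(S>0)\}$ for $0<\alpha<1$. This function of $\alpha$ is 1-Lipschitz for every $n$, and the result follows. ∎

## Appendix D. Two features of the setting that cannot be dropped

These examples are not used in the proofs. In both, $m=k_0=k_1=1$, $\Sigma=I_n$, $B=\mathbf 1$ and $Z=(X_1,\dots,X_n)^T$. We assume that $\bar X\to1$ and $n^{-1}\sum_i(X_i-\bar X)^2\to1$, as holds almost surely for independent $\mathcal N(1,1)$ covariates.

**Case 1: $\hat\Sigma$ without the block form.** Take $\tilde\tau=\tau=1$, and set
$$y=Y-\bar Y\mathbf 1,\qquad v=V^{-1}Z,\qquad w=\frac{v^TY}{\|y\|^2}\,y .$$
Then $Vw=w$ and $(v-w)^TY=0$. Since $\operatorname{var}(v^TY)\le\|Z\|^2=O(n)$ and $\|y\|^2\sim\chi^2_{n-1}$, we have $\|w\|=O_p(1)$. Also $\|v\|^2\ge\sum_i(X_i-\bar X)^2$.

A suitable multiple of a reflection is therefore a symmetric matrix $\Delta$ with $\Delta(v-w)=w$ and $\|\Delta\|=\|w\|/\|v-w\|=O_p(n^{-1/2})$. Put $\hat\Sigma=I+\Delta$ when $\|\Delta\|<1$, and $\hat\Sigma=I$ otherwise. Condition b) holds. With probability tending to one, however, $\tilde V(v-w)=Z$, so that $\tilde u=0$ and $\tilde T=0$. In contrast, $P(T>0)=P(x_1^2>1)$ for every $n$.

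**Case 2: $\tau=0$.** Take $\hat\Sigma=I$, and let $\tilde\tau$ be the null maximum likelihood estimator. With $a=\sqrt n\,\bar Y\sim\mathcal N(0,1)$, it satisfies $1+n\tilde\tau=\max(1,a^2)$, so $\tilde\tau=O_p(1/n)$.

The matrix $\tilde V^{-1}$ is the identity on $\mathbf 1^\perp$ and multiplies $\mathbf 1$ by $q=1/\max(1,a^2)$. Let $b$ be standard normal and independent of $a$. Substitution in (1) gives
$$\tilde T\overset d\to\frac{\{(b+qa)^2-1-q\}_+^2}{2+4q},\qquad T\overset d\to\tfrac23(b^2-1)_+^2 .$$
Since $|qa|\le1$, the first limit is at most $\frac12(|b|+1)^4$. Its upper tail is eventually strictly smaller than that of the second limit, so the two laws differ.
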